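# What Is a Chunk Worth? Single-Step Value Learning Is Minimax Optimal under Convex Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) methods often limit error accumulation by training on chunks of consecutive transitions. We determine when chunks are statistically necessary. Fix a finite class $\mathcal F$ containing $Q^*$ and any coverage assumption that is convex in the law of a transition. We characterize the minimax sample complexity of estimating $Q^*$, up to a factor $O(\log|\mathcal F|)$ and a factor two in accuracy. A single-step algorithm attains it, without Bellman completeness or open-loop bias. The lower bound holds even for learners that see whole trajectories and know the dynamics. For arbitrary assumptions and unrestricted state spaces, we show that learning from chunks of length $h$ is equivalent to learning from whole trajectories when only the convex hull of the assumed chunk laws is known. Approximation error is a case where chunks do help. If the single-step and chunked critics both have approximation error $\zeta$, and the open-loop gap is $\Delta$, the best achievable error over horizon $H$ is $\Theta(\min\{\zeta H,\ \zeta H/h+\Delta\})$.

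## 1 Introduction

Single-step temporal-difference (TD) learning regresses on its own predictions, and its errors can grow quickly with the horizon. Horizon reduction counters this by backing up several steps at once (Park et al., 2025). Action chunking is a popular form of it, but a chunked critic evaluates open-loop plans and can miss the optimal reactive policy (Li, Zhou and Levine, 2025; Li, Park and Levine, 2025).

Song, Park and Lee (2026) ask whether the stability of long backups can be combined with the optimality of single-step learning. Their method, Chunk-Guided Q-Learning (CGQ), pulls a single-step critic toward a chunked one. Their analysis compares upper bounds for particular iterations, and their bound retains an open-loop bias. It therefore leaves a more basic question open:

> *What can be learned about $Q^*$ from long chunks that no algorithm can learn from short ones?*

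The answer is governed by convexity. We make three contributions.

- **Under convex coverage, single transitions are essentially as good as trajectories.** For every realizable class and every convex coverage assumption, one explicit Bellman-error quantity determines the sample complexity, and a single-step algorithm attains it (Theorem 4.1).
- **In general, short chunks cost a convex hull.** We characterize learning from chunks of every length under arbitrary assumptions (Theorem 4.2). For convex assumptions, this converts any trajectory-based learner into a single-step learner. The overhead is logarithmic and cannot be improved.
- **For approximation error, the trade-off behind CGQ is unavoidable.** No algorithm beats the better of single-step and chunked TD learning by more than a constant factor in the worst case (Theorem 5.3).

## 2 Preliminaries

**Problem setting.** We consider finite Markov decision processes (MDPs) with horizon $H$ and disjoint state layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. None of our bounds depends on the number of states. An *environment* consists of an initial distribution, a transition kernel $P$ and a Markov behavior policy. An *instance* adds random rewards, which take finitely many values in $[-4,4]$. Its optimal closed-loop action-value function is $Q^*$.

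Let $\mathcal F$ be a finite class of functions $f:\mathcal S\times\mathcal A\to[-1,1]$. Write $V_f(s)=\max_a f(s,a)$, with $V_f=0$ on $\mathcal S_{H+1}$. The TD error of $f$ is
$$e_f(s,a,r,s')=f(s,a)-r-V_f(s').$$

**Chunked data.** An *$h$-chunk* is a segment $(t,s_t,a_t,r_t,\dots,s_{t+h})$ of a behavior trajectory. The start $t$ is uniform on $\{1,\dots,T\}$, where $T=H-h+1$. Its law in instance $I$ is $p_I^h$. Learners receive independent chunks. Thus $h=1$ gives single transitions and $h=H$ gives whole trajectories.

**Coverage assumptions.** The *flow* $\nu$ of an environment is the law of $(s,a,s')$ in a 1-chunk. Let $\mu$ be its $(s,a)$ marginal, and let $\mu_t$ be the law of $(s_t,a_t)$. The flows form a polytope, and a *coverage assumption* is a subset $\mathcal C$ of it. The following assumptions are convex, as are their intersections:

- lower bounds on feature covariances;
- lower bounds on action probabilities, or a known behavior policy;
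- lower bounds on $\mu$;
- membership of each $P(\cdot\mid s,a)$ in a known convex set.

Determinism is an example of a nonconvex assumption.

**Bellman error.** The difference $D_{f,g}=e_g-e_f$ does not involve the reward. Define
$$\mathrm{BE}_\nu(f,g)=\mathbb E_\nu\Big[\big(\mathbb E_\nu[D_{f,g}\mid s,a]\big)^2\Big].$$
This is the mean squared Bellman error of $g$ in any instance with flow $\nu$ and $Q^*=f$.

We measure accuracy by pseudometrics $d_\nu$ on $\mathcal F$ for which the sets $\{\nu:d_\nu(f,g)>\varepsilon\}$ are convex. This includes every fixed pseudometric, such as the supremum norm, and also the $L_2(\mu)$ norm. Our central quantity is the smallest Bellman error that an inaccurate critic can have:
$$\lambda(\varepsilon)=\inf\{\mathrm{BE}_\nu(f,g):\ \nu\in\mathcal C,\ f,g\in\mathcal F,\ d_\nu(f,g)>\varepsilon\}.$$

## 3 Motivation: Two Sources of Error Accumulation

### 3.1 The Update Can Amplify Errors

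Take one state per layer and two equally likely actions with scalar features $1$ and $1/2$. Let all rewards have mean zero, so that $Q^*=0$ is realizable. A population least-squares backup sends a coefficient $\theta>0$ to $\frac{3/4}{5/8}\theta=\frac65\theta$. A positive error in the last layer is thus multiplied by $(6/5)^{H-1}$.

The data here are excellent, so the update is at fault. Minimizing the Bellman error would avoid the problem. In large stochastic MDPs, however, the Bellman error cannot in general be estimated from ordinary data (Sutton and Barto, 2018, Section 11.6).

### 3.2 Short Chunks Can Lose Information

Now place two environments side by side, and let their states differ only by tags that never recur in the data. A single-step learner sees the average of the two flows. This average is the flow of a third environment, whose trajectories switch between the first two wherever they cross. The learner cannot rule out this stitched environment, even if it violates the assumptions that the other two satisfy.

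**Implication.** A single-step learner must succeed on the convex hull of its assumptions. We show next that this is essentially the only price it pays.

## 4 Learning from Short Chunks

### 4.1 Algorithms

**Guiding TD errors.** For $f,g\in\mathcal F$, let $\mathcal C_{f,g}=\{\nu\in\mathcal C:d_\nu(f,g)>\varepsilon\}$. Define the *guide*
$$w_{f,g}\in\operatorname*{arg\,max}_{w:\mathcal S\times\mathcal A\to[-4,4]}\ \inf_{\nu\in\mathcal C_{f,g}}\mathbb E_\nu\big[2wD_{f,g}-w^2\big],\tag{1}$$
and set $w_{f,g}=0$ if $\mathcal C_{f,g}$ is empty. The guide shows where to look for the Bellman error of $g$ when $f$ is the truth. It is computed before any data are seen. It only weights TD errors, so it introduces no bias at $Q^*$.

> **Algorithm 1: Guided TD tournament**
>
> 1. Compute the guides (1).
> 2. From $N$ single transitions, compute $S(g)=\max_{f\in\mathcal F}\widehat{\mathbb E}\big[2w_{f,g}e_g-\tfrac12w_{f,g}^2\big]$.
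> 3. Return $\hat f\in\arg\min_{g\in\mathcal F}S(g)$.

**General assumptions.** A *problem* is a list of nonempty classes of instances $\mathcal I_1,\dots,\mathcal I_J$ on common finite state, action and reward sets. Each class has a set of acceptable outputs. For example, $\mathcal I_j$ may contain the instances that satisfy some assumptions and have $Q^*=f_j$, with the estimates close to $f_j$ being acceptable. Let
$$\mathcal P_j=\operatorname{conv}\{p_I^h:I\in\mathcal I_j\}.$$

**Stitching chunks.** Any law $q$ on $h$-chunks defines a trajectory law $\mathrm{Stitch}(q)$. First draw $h$ transitions from $q(\cdot\mid t=1)$. Then, for $t=2,\dots,T$, append one transition drawn from $q$ conditioned on the current *context* $(t,s_t,a_t,r_t,\dots,s_{t+h-1})$. We regard the event $t=1$ as the context of the first draw. Conditionals at contexts of probability zero are arbitrary.

> **Algorithm 2: Stitched simulation**
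>
> Input: chunks $z_1,\dots,z_N$ and a learner that needs $m$ trajectories.
>
> 1. Let $\mathcal P_0$ contain only the uniform law. Set $\alpha_j=1/(J+1)$ for $0\le j\le J$.
> 2. For $i=1,\dots,N$:
>    - Choose $p_j$ in the closure of $\mathcal P_j$, jointly for all $j$, to maximize $\|\psi\|_2^2$, where $\psi=\sum_j\alpha_j\sqrt{p_j}$.
>    - Set $q_i=\psi^2/\|\psi\|_2^2$.
>    - Update $\alpha_j\leftarrow\alpha_j\sqrt{p_j(z_i)}/\psi(z_i)$.
> 3. Run the learner on $m$ trajectories from $\mathrm{Stitch}(\bar q)$, where $\bar q=\frac1N\sum_iq_i$.

The model $\bar q$ may be far from the true chunk law. It only needs to be close to some member of the correct set $\mathcal P_j$.

### 4.2 Theoretical Analysis

**Theorem 4.1 (Single-step learning is minimax optimal).** *Let $\mathcal C$ be convex, and write $\lambda=\lambda(\varepsilon)$.*

*(i) Suppose that $0<\lambda<\infty$, that the flow $\nu$ lies in $\mathcal C$, and that $\|Q^*-f^\circ\|_\infty\le\sqrt\lambda/10$ for some $f^\circ\in\mathcal F$. Given*
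$$N\ge\frac{1500\log(2|\mathcal F|/\delta)}{\lambda}$$
*single transitions, Algorithm 1 achieves $d_\nu(\hat f,f^\circ)\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) Fix any $h\le H$. Suppose a learner is told the environment and receives $n$ chunks of length $h$. Suppose it achieves $d_\nu(\hat f,Q^*)\le\varepsilon/2$ with probability at least $2/3$ whenever $\nu\in\mathcal C$ and $Q^*\in\mathcal F$. Then its number of transitions satisfies*
$$nh\ge1/\lambda.$$

No factor of $H$ separates the two bounds. Part (ii) covers action chunking, $n$-step returns, importance sampling, hierarchical methods and planning with the true dynamics. Part (i) extends to infinite classes through supremum-norm nets.

To treat nonconvex assumptions, we formalize Section 3.2. Take $I_1,\dots,I_L\in\mathcal I_j$ and permutations $\sigma_1,\dots,\sigma_{H+1}$ of $\{1,\dots,L\}$. Their *$L$-fold union* draws $i$ uniformly, runs $I_i$, and displays the state $(s_t,\sigma_t(i))$. This is again an instance, and we give it the acceptable outputs of $\mathcal I_j$. It enlarges the state space while preserving properties such as $Q^*=f_j$, determinism and concentrability.

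Define two sample complexities at failure probability $\delta$.

- $N_h(\delta)$ is the least $N$ such that, for every $L$, some learner with $N$ chunks of length $h$ succeeds on all $L$-fold unions from all classes.
- $M_h(\delta)$ is the least $m$ such that some learner with $m$ trajectories from $\mathrm{Stitch}(p)$ returns an output acceptable for $\mathcal I_j$, for every $j$ and every $p\in\mathcal P_j$.

**Theorem 4.2 (Short chunks cost a convex hull).** *For every problem, every $h$ and all $\delta,\eta>0$,*
$$M_h(\delta+\eta)\le N_h(\delta),\qquad N_h(\delta+\eta)\le\left\lceil\frac{30\,T\log(J+1)}{\eta^2}\,M_h(\delta)\right\rceil.$$
*Algorithm 2 attains the second bound.*

**Corollary 4.3 (Black-box conversion).** *Suppose each set $\{p_I^1:I\in\mathcal I_j\}$ is convex. This holds for the classes $\{I:Q^*=f,\ \nu\in\mathcal C\}$ when $\mathcal C$ is convex. Then any learner with $m$ trajectories and failure probability $\delta$ can be converted into one with $\lceil30\,mH\log(J+1)/\eta^2\rceil$ single transitions and failure probability $\delta+\eta$.*

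The original learner already used $mH$ transitions. The conversion costs a logarithmic factor and loses no accuracy. All proofs are in Appendix A.

## 5 Case Studies

### 5.1 Convex Coverage

To apply Theorem 4.1, it suffices to bound $\lambda$. That calculation may use long closed-loop backups, although the algorithm never performs one.

**Corollary 5.1 (Horizon reduction without chunks).** *Let $\mathcal C$ require that every action has behavior probability at least $1/C$. Let it also require, for some $B\ge1$, that $\|f-g\|_\infty\le B\|f-g\|_{L_2(\mu_t)}$ on each layer $t$ for all $f,g\in\mathcal F$. Then, for the supremum norm,*
$$\frac1{\lambda(\varepsilon)}\le\frac{H^3}{\varepsilon^2}\min_{1\le k\le H}B^{2\lceil H/k\rceil}C^k.$$

The norm condition holds for linear features of norm at most one and covariance at least $B^{-2}I$. Algorithm 1 pays the extrapolation factor $B$ only once per $k$ steps, as a chunked method would. It does so for the best $k$, and its target is the closed-loop $Q^*$. In the example of Section 3.1, where least-squares TD amplifies errors exponentially in $H$, the bound is $\exp(O(\sqrt H))/\varepsilon^2$.

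For a polynomial example, fix an initial distribution and known convex sets $\mathcal U(s,a)$ containing $P(\cdot\mid s,a)$. Call a law of $(s_t,a_t)$ *reachable* if some policy generates it under some choice of kernels from these sets.

**Corollary 5.2 (Robust concentrability).** *Let $\mathcal C$ require that the kernel is chosen from $\mathcal U$ and that every reachable law at layer $t$ is at most $C\mu_t$. Let $d(f,g)$ be the supremum of $\mathbb E|f-g|$ over reachable laws. Then $\lambda(\varepsilon)\ge\varepsilon^2/(CH^2)$. If $Q^*\in\mathcal F$, then $O(CH^4\log(2|\mathcal F|/\delta)/\varepsilon^2)$ single transitions give an $\varepsilon$-optimal greedy policy with probability at least $1-\delta$.*

### 5.2 Approximation Error (Negative Results)

We now return to the two critics of CGQ and let their errors come from limited capacity. Let $h$ divide $H$, with $h\le H/2$. Let $Q_c^*(s,\mathbf a)$ and $V_c^*(s)$ be the optimal values when open-loop sequences $\mathbf a$ of $h$ actions are chosen at times $1,h+1,\dots$.

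Fix $K\ge1$, $\zeta\in(0,1]$ and $\Delta\ge0$. Consider instances with two actions, uniformly random behavior and a known partition of each layer into cells. We require that:

- each cell is visited with probability at least $1/K$;
- every $Q^*(\cdot,a)$ and every $Q_c^*(\cdot,\mathbf a)$ varies by at most $\zeta$ within a cell;
- $V^*-V_c^*\le\Delta$.

The task is to estimate $v^*=\mathbb E V^*(s_1)$. Let $\mathcal E_k$ be the infimum of the errors achievable with probability $2/3$ from a number of $k$-chunks that does not depend on the number of states.

**Theorem 5.3 (The trade-off between accumulation and bias).** *Let $\Gamma=\min\{\zeta H,\ \zeta H/h+\Delta\}$. Then*
$$\Gamma/10\le\mathcal E_h\le\Gamma.$$
*Moreover, $\mathcal E_k\ge\zeta H/(8k)$ for every $k\le H/2$.*

The two terms of $\Gamma$ are attained by ordinary single-step and chunked Q-iteration. When $\Delta=0$, chunks improve on every single-step algorithm by a factor of at least $h/8$.

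### 5.3 Q&As

**Q: Is the overhead in Corollary 4.3 necessary?**

Yes, even when every class is a single instance.

**Proposition 5.4.** *For $H\ge2$ and $k\ge3$, there are $J=2^{k+1}$ instances on which one trajectory identifies the optimal first action, but success probability $2/3$ requires more than $H(k-2)/16$ single transitions.*

**Q: Must Algorithm 1 know which coverage assumption holds?**

A list of $n_0$ convex candidates suffices. Include the guides for all of them in the maximum defining $S$. The proof is unchanged except that the logarithm becomes $\log(2n_0|\mathcal F|/\delta)$. The guarantee then holds for each candidate that contains the true flow.

**Q: Does Theorem 5.3 contradict the analysis of CGQ?**

No. Song et al. model each backup error as fresh zero-mean noise. Theorem 5.3 concerns errors that persist however much data is collected, and it leaves room for gains by a constant factor.

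## 6 Related Work

**Offline RL under realizability.** Chen and Jiang (2019) asked whether realizability and coverage suffice for offline RL. Wang et al. (2021) and Foster et al. (2022) gave negative answers for feature coverage and for concentrability. Xie and Jiang (2021) gave a positive answer under a stronger coverage condition, using a tournament. Van der Laan et al. (2026) study a tournament for policy evaluation whose test functions are differences of candidates. These works treat particular assumptions, whereas Theorem 4.1 gives nearly matching bounds for every convex one. Our score is a variant of the minimax loss of Antos et al. (2008). The new step is that convex coverage supplies its test functions, which removes the need for Bellman completeness.

**Trajectories versus transitions.** The closest work is that of Jia et al. (2024). They show that policy evaluation is governed by concentrability in an aggregated model, and that it can be exponentially hard under ordinary concentrability. They also turn hard instances for transitions into hard instances for trajectories, with a longer horizon. Corollary 4.3 keeps the problem fixed and transfers algorithms. Tkachuk et al. (2024) show that trajectories permit efficient learning under all-policy linear realizability and concentrability. We know of no earlier characterization covering arbitrary assumptions and all chunk lengths.

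**Horizon reduction.** Analyses of chunking bound the errors of specific backups (Li, Park and Levine, 2025; Song et al., 2026; Jawaid, 2026). The upper bound in Theorem 5.3 is the classical aggregation argument (Tsitsiklis and Van Roy, 1996), and Section 3.1 adapts the divergence example of the same paper. Amortila et al. (2023) prove lower bounds on approximation factors for single-step data. Kane et al. (2023) obtain an $\exp(\tilde O(\sqrt H))$ bound for deterministic linear problems with a simulator. Corollary 5.1 has the same type of exponent.

**Techniques.** Testing convex hypotheses through least favorable distributions goes back to Le Cam (1973) and Birgé (1983); see also Goldenshluger et al. (2015). Lemma A.1 is a variant of the robust online estimator of Appel and Kosoy (2025). Lemma A.2 is a form of the Hellinger chain rule of Jayram (2009). Hiding structure behind random state names follows Foster et al. (2022) and Jia et al. (2024). We prove the versions we need.

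## 7 Closing Remarks

Under realizability and convex coverage, single transitions support the same worst-case value guarantees as whole trajectories, up to a logarithmic factor. A larger advantage for chunks requires an assumption that is not preserved by stitching. Small approximation error is such an assumption, and there the better of the two standard critics is optimal up to a constant.

Our results have limitations. They are minimax statements for finite horizons and independent samples. Both algorithms solve optimization problems over the whole state space, so they are not computationally efficient. Guarantees on return are obtained through value estimates. A natural next step is to learn approximate guides, which would turn Algorithm 1 into a practical method.

## References

- Amortila, Jiang and Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.
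- Antos, Szepesvári and Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- Appel and Kosoy (2025). Regret bounds for robust online decision making. *COLT*.
- Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
- Chen and Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Goldenshluger, Juditsky and Nemirovski (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.
- Jawaid (2026). Offline RL with hierarchical action chunking. arXiv:2607.20834.
- Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
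- Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Kane, Liu, Lovett, Mahajan, Szepesvári and Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
- Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*.
- Li, Park and Levine (2025). Decoupled Q-chunking. arXiv:2512.10926.
- Li, Zhou and Levine (2025). Reinforcement learning with action chunking. *NeurIPS*.
- Park et al. (2025). Horizon reduction makes RL scalable. *NeurIPS*.
- Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Song, Park and Lee (2026). Chunk-guided Q-learning. arXiv:2603.13971.
- Sutton and Barto (2018). *Reinforcement Learning: An Introduction*, second edition.
- Tkachuk, Weisz and Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*.
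- Tsitsiklis and Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- van der Laan, Syrgkanis and Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Wang, Foster and Kakade (2021). What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. arXiv:2008.04990.

## A Proofs

### A.1 Proof of Theorem 4.1

**Part (i).** We use the minimax theorem of Sion (1958) in the following form. Let $W$ and $X$ be finite-dimensional convex sets, with $W$ compact. If $\Phi(w,x)$ is continuous, concave in $w$ and convex in $x$, then $\max_w\inf_x\Phi=\inf_x\max_w\Phi$.

The objective in (1) is concave in $w$ and linear in $\nu$, and $\mathcal C_{f,g}$ is convex. For fixed $\nu$, it is maximized by $w=\mathbb E_\nu[D_{f,g}\mid s,a]\in[-4,4]$, with value $\mathrm{BE}_\nu(f,g)\ge\lambda$. Hence
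$$\mathbb E_\nu\big[2w_{f,g}D_{f,g}-w_{f,g}^2\big]\ge\lambda\qquad\text{for all }\nu\in\mathcal C_{f,g}.\tag{2}$$

Let $\|\cdot\|$ be the $L_2(\mu)$ norm of the true instance, and let $\ell=\log(2|\mathcal F|/\delta)$. For a guide $w$ and $g\in\mathcal F$, put $Y=2we_g-\frac12w^2$. Since $|e_g|\le6$, we have $|Y|\le14|w|\le56$. By Bernstein's inequality, each one-sided deviation of $\widehat{\mathbb E}Y$ from $\mathbb EY$ is, with probability at least $1-e^{-\ell}$, at most
$$14\|w\|\sqrt{\frac{2\ell}N}+\frac{75\ell}N\le\frac{\|w\|^2}4+\frac{467\ell}N.\tag{3}$$

Let $\zeta=\|Q^*-f^\circ\|_\infty$. Then $|\mathbb E[e_{f^\circ}\mid s,a]|\le2\zeta$, so
$$|\mathbb E[2we_{f^\circ}]|\le4\zeta\|w\|\le\tfrac14\|w\|^2+16\zeta^2.\tag{4}$$
Set $\tau=16\zeta^2+467\ell/N$. The hypotheses give $\tau<\lambda/2$.

Applying (3) and (4) with $g=f^\circ$ to each guide $w_{f,f^\circ}$ gives $S(f^\circ)\le\tau$.

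Now let $d_\nu(f^\circ,g)>\varepsilon$ and $w=w_{f^\circ,g}$. Since $e_g=e_{f^\circ}+D_{f^\circ,g}$, inequalities (2) and (4) give
$$\mathbb EY\ge\lambda+\tfrac14\|w\|^2-16\zeta^2.$$
By (3), $S(g)\ge\lambda-\tau>\tau$, so $g$ is not returned. We used at most $2|\mathcal F|$ deviation bounds, which hold together with probability at least $1-\delta$.

**Part (ii).** Take $\nu\in\mathcal C$ and $f,g\in\mathcal F$ with $d_\nu(f,g)>\varepsilon$. Fix an environment with flow $\nu$. Define $I_f$ by giving $(s,a)$ an independent reward in $\{-4,4\}$ with mean $(f-PV_f)(s,a)\in[-2,2]$. Backward induction gives $Q^*=f$. Define $I_g$ in the same way.

The two mean rewards differ by $b(s,a)=\mathbb E[D_{f,g}\mid s,a]$. For $\pm1$ variables with means $x,y\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence $(x-y)^2/(1-y^2)$. Rescaling, the KL divergence between our two reward laws is at most $b^2/12$.

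Each layer lies in at most $\min\{h,T\}$ of the $T$ chunk positions, and $H\min\{h,T\}/T\le2h$. Therefore
$$\mathrm{KL}(p^h_{I_f}\,\|\,p^h_{I_g})\le\frac{\min\{h,T\}}{T}\sum_{t=1}^H\frac{\mathbb E_{\mu_t}b^2}{12}\le\frac h6\,\mathrm{BE}_\nu(f,g).$$

No output is within $\varepsilon/2$ of both $f$ and $g$. The two data laws thus have total variation distance at least $1/3$. Pinsker's inequality gives $nh\,\mathrm{BE}_\nu(f,g)/6\ge2/9$. Taking the infimum over $\nu,f,g$ proves the claim. ∎

### A.2 Proof of Theorem 4.2

Write $\rho(p,q)=\sum_z\sqrt{p(z)q(z)}$ and $\rho_j(q)=\sup_{p\in\mathcal P_j}\rho(p,q)$. The function $\rho_j$ is concave, because $\rho$ is jointly concave and $\mathcal P_j$ is convex.

Each $p\in\mathcal P_j$ is the chunk law of a mixture of trajectory laws. Its chunks at consecutive positions therefore agree in law on their overlap. By induction on $t$,
$$\mathrm{Stitch}(p)\text{ has chunk law }p.\tag{5}$$

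**Lemma A.1.** *If the chunks are drawn from $p\in\mathcal P_j$, then Algorithm 2 satisfies $\mathbb E[1-\rho_j(\bar q)]\le\log(J+1)/N$.*

*Proof.* The weights always sum to one, so $\|\psi\|_2\le1$. The weight $\alpha_0$ stays positive, so $\psi>0$ everywhere.

Consider a round with $\alpha_j>0$, and replace the maximizer $p_j$ by $(1-x)p_j+xp$ for small $x>0$. If $p_j(z)=0<p(z)$, coordinate $z$ increases the objective by order $\sqrt x$, while the other coordinates decrease it by at most $O(x)$. This contradicts optimality. Hence $p_j>0$ on the support of $p$, and $\alpha_j$ stays positive almost surely.

The derivative at $x=0$ must be nonpositive, which gives
$$\mathbb E_{z\sim p}\frac{\psi(z)}{\sqrt{p_j(z)}}\le\sum_z\psi(z)\sqrt{p_j(z)}=\|\psi\|_2\,\rho(p_j,q_i)\le\rho_j(q_i).$$
So round $i$ multiplies $1/\alpha_j$ by at most $\rho_j(q_i)$ in conditional expectation. It follows that
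$$\frac{1}{\alpha_j^{(i)}\prod_{l\le i}\rho_j(q_l)}$$
is a supermartingale starting at $J+1$, where $\alpha_j^{(i)}$ is the weight after round $i$.

Since $\alpha_j^{(N)}\le1$, we obtain $\mathbb E\prod_i\rho_j(q_i)^{-1}\le J+1$. Jensen's inequality and $1-y\le-\log y$ give $\mathbb E\sum_i(1-\rho_j(q_i))\le\log(J+1)$. Concavity of $\rho_j$ finishes the proof. ∎

**Lemma A.2.** *For $p\in\mathcal P_j$ and any law $q$ on $h$-chunks with full support,*
$$1-\rho(\mathrm{Stitch}(p),\mathrm{Stitch}(q))\le15\,T\,(1-\rho(p,q)).$$

*Proof.* For a context $c$, let $\kappa(c)=1-\rho(p(\cdot\mid c),q(\cdot\mid c))$. If $p(c)>0$, the restrictions of $\sqrt p$ and $\sqrt q$ to chunks with context $c$ form an angle with cosine $1-\kappa(c)$. Their squared distance is thus at least
$$p(c)\big(1-(1-\kappa(c))^2\big)\ge p(c)\kappa(c).$$
Summing over contexts gives $\sum_cp(c)\kappa(c)\le2(1-\rho(p,q))$.

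Let $\mathsf P$ and $\mathsf Q$ be the two stitched laws. View their $T$ successive draws as a tree of prefixes $x$, and write $\kappa(x)$ for $\kappa$ at the context of an incomplete prefix. By (5),
$$\sum_{x\text{ incomplete}}\mathsf P(x)\kappa(x)=T\sum_cp(c)\kappa(c)\le2T(1-\rho(p,q)).$$

Put $G(x)=\sqrt{\mathsf P(x)\mathsf Q(x)}$. The children of $x$ have total $G$-mass $G(x)(1-\kappa(x))$. Stop each path when it first satisfies $\mathsf Q(x)>9\mathsf P(x)$, or when it is complete. Let $X$ be the set of stopped prefixes. Before stopping we have $G\le3\mathsf P$, so telescoping gives
$$\Lambda:=1-\sum_{x\in X}G(x)\le6T(1-\rho(p,q)).$$

Both $\mathsf P$ and $\mathsf Q$ sum to one over $X$. Hence $\sum_X(\sqrt{\mathsf Q}-\sqrt{\mathsf P})^2=2\Lambda$. Where $\mathsf Q>9\mathsf P$, the summand is at least $\frac43G$, so these prefixes have total $G$-mass at most $\frac32\Lambda$. All other members of $X$ are complete trajectories. Therefore $\rho(\mathsf P,\mathsf Q)\ge1-\frac52\Lambda$. ∎

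**Lemma A.3.** *For $p\in\mathcal P_j$, there is a random $L$-fold union from $\mathcal I_j$ with the following property. The law of $N$ chunks from it is within total variation $(H+2)N^2/(2L)$ of $N$ independent draws from $p$ whose states carry independent uniform tags.*

*Proof.* Write $p$ as a mixture of laws $p_I^h$. Draw $I_1,\dots,I_L$ independently with the mixture weights, and draw the permutations independently and uniformly.

With probability at least $1-N^2/(2L)$, the chunks come from distinct copies. Conditioned on this, the untagged chunks are independent draws from $p$. The tags are independent of them, independent across layers, and sampled without replacement within each layer. Sampling with replacement changes their law by at most $N^2/(2L)$ in each of the $H+1$ layers. ∎

*Proof of the theorem.* For the first inequality, let $N=N_h(\delta)$ and choose $L$ so that the bound in Lemma A.3 is at most $\eta$. Given $N$ trajectories from $\mathrm{Stitch}(p)$, cut one random chunk from each. By (5), these are independent draws from $p$. Attach uniform tags and run the learner for $L$-fold unions. By Lemma A.3, it fails with probability at most $\delta+\eta$.

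For the second inequality, let $m=M_h(\delta)$. Discard the tags, so that the chunks have a law in $\mathcal P_j$. Run Algorithm 2 with the learner defining $M_h(\delta)$. Given $\bar q$, its failure probability is at most
$$\delta+\inf_{p\in\mathcal P_j}\mathrm{TV}\big(\mathrm{Stitch}(p)^{\otimes m},\mathrm{Stitch}(\bar q)^{\otimes m}\big).$$
Any two laws satisfy $\mathrm{TV}(\mathsf P^{\otimes m},\mathsf Q^{\otimes m})\le\sqrt{1-\rho(\mathsf P,\mathsf Q)^{2m}}\le\sqrt{2m(1-\rho(\mathsf P,\mathsf Q))}$. By Lemma A.2, the infimum is at most $\sqrt{30mT(1-\rho_j(\bar q))}$. By Lemma A.1 and Jensen's inequality, its expectation is at most $\sqrt{30mT\log(J+1)/N}\le\eta$. ∎

### A.3 Proof of Corollary 4.3

By the Markov property, $\mathrm{Stitch}(p_I^1)$ is the trajectory law of $I$. Under the convexity hypothesis, $M_1$ is therefore the ordinary trajectory sample complexity. Apply Theorem 4.2 with $h=1$.

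It remains to check the stated example. Let $I,I'$ have $Q^*=f$ and flows in $\mathcal C$, and let $p$ be a mixture of $p_I^1$ and $p_{I'}^1$. Define an instance from the conditionals of $p$, copying $I$ wherever they are undefined. By (5), its transition law is $p$, so its flow lies in $\mathcal C$. At each $(s,a)$, its law of $(r,s')$ is a convex combination of those of $I$ and $I'$. Thus $f$ satisfies its Bellman equations and equals its $Q^*$. ∎

### A.4 Proofs of Corollaries 5.1 and 5.2

Both assumptions are convex; the norm condition in Corollary 5.1 is linear in $\nu$ after squaring. Fix $\nu\in\mathcal C$ and a kernel $P$ realizing it. For Corollary 5.2, choose $P$ from $\mathcal U$ at unvisited pairs too.

Let $u=|g-f|$ and $b=|g-f-P(V_g-V_f)|$. Define the monotone, subadditive operator $(\mathcal My)(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}y(s',a')$. With subscripts denoting layers,
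$$u_t\le b_t+\mathcal Mu_{t+1},\qquad u_{H+1}=0,\qquad\sum_t\|b_t\|_{L_2(\mu_t)}^2=H\,\mathrm{BE}_\nu(f,g).\tag{6}$$

**Corollary 5.1.** Jensen's inequality and action coverage give $\|\mathcal My\|_{L_2(\mu_t)}\le\sqrt C\|y\|_{L_2(\mu_{t+1})}$. Unrolling (6) for $l\le\min\{k,H+1-t\}$ steps gives
$$u_t\le\sum_{i<l}\mathcal M^ib_{t+i}+\|u_{t+l}\|_\infty.$$
Take $L_2(\mu_t)$ norms and apply the norm condition:
$$\|u_t\|_\infty\le B\Big(\|u_{t+l}\|_\infty+l\,C^{k/2}\sqrt{H\,\mathrm{BE}_\nu(f,g)}\Big).$$
At most $\lceil H/k\rceil$ such blocks, of total length at most $H$, reach the last layer. Hence $\|u\|_\infty\le B^{\lceil H/k\rceil}HC^{k/2}\sqrt{H\,\mathrm{BE}_\nu(f,g)}$, which gives the claim. ∎

**Corollary 5.2.** Start from any reachable law at layer $t$. Continue with the kernel $P$ and the policy that maximizes $u$. All later laws are reachable, because kernels are chosen separately in each layer. By (6) and the Cauchy–Schwarz inequality,
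$$\mathbb Eu_t\le\sum_{i\ge t}\mathbb Eb_i\le\sqrt C\sum_i\|b_i\|_{L_2(\mu_i)}\le H\sqrt{C\,\mathrm{BE}_\nu(f,g)}.$$
This bounds $\lambda$. The greedy policy of $\hat f$ loses $\sum_t\mathbb E[V^*(s_t)-Q^*(s_t,a_t)]\le2H\,d(\hat f,Q^*)$. Apply Theorem 4.1 with accuracy $\varepsilon/(2H)$. ∎

### A.5 Proof of Theorem 5.3

**Upper bound.** Population Q-iteration on cells $x$ sets $\bar Q(x,a)=\mathbb E[r+\max_{a'}\bar Q(x',a')\mid x,a]$. With $V^*(s')$ in place of the continuation value, the right side is an average of $Q^*(\cdot,a)$ over $x$. Each backup therefore adds at most $\zeta$ to the supremum error, for a total of $\zeta H$.

The behavior ignores the state, so conditioning on an action sequence gives its open-loop dynamics. The same argument shows that chunked Q-iteration on cells estimates $V_c^*$ within $\zeta H/h$. It thus estimates $V^*$ within $\zeta H/h+\Delta$.

Both procedures use only cell-level frequencies and mean rewards. Every conditioning event has probability at least $1/(K2^hT)$. Their sampling error tends to zero uniformly in the number of states, so $\mathcal E_h\le\Gamma$.

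**Lower bound.** We use actions $\pm1$, rewards $\pm1$ and one cell per layer. We build two families indexed by $\xi\in\{\pm1\}^H$ and $\theta\in\{0,\theta_1\}$. In each, the chunk law averaged over uniform $\xi$ does not depend on $\theta$. The unions for each fixed $\theta$ satisfy our assumptions. By Lemma A.3 with $L\to\infty$, no fixed number of chunks distinguishes the two values of $\theta$. The error is then at least half the difference between their values $v^*$.

*Delayed rewards.* Fix $k\le H/2$ and $\theta_1=\zeta/(2k)$. The state at time $t$ is $(\xi_ia_i)_{i<t}$. The reward has mean $\theta a_{t-k}$ for $t>k$, and mean zero otherwise. Given $\xi$, this mean is a function of the state.

Both $Q^*$ and $Q_c^*$ depend on the state and on $\xi$ only through a sum of at most $k$ pending terms $\theta a_i$. They therefore vary by at most $2k\theta\le\zeta$, also in unions. The dynamics are deterministic, so $V_c^*=V^*$. Also $v^*=\theta(H-k)$.

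The mean rewards inside a $k$-chunk depend on distinct actions taken before it starts. For uniform $\xi$, those actions are independent fair signs, independent of the states and actions in the chunk. The observed rewards are thus independent fair signs for either value of $\theta$. Hence
$$\mathcal E_k\ge\tfrac12\theta_1(H-k)\ge\frac{\zeta H}{8k}.$$

*Reactive rewards.* Let $\theta_1=\min\{\zeta/2,\Delta/H\}$. The state at time $t$ is a fresh fair sign $c_t$, and the mean reward is $\theta\xi_tc_ta_t$. Both critics equal $\theta\xi_tc_ta_t$ plus a function of $t$, so they vary by at most $\zeta$. Moreover $V^*-V_c^*\le\theta H\le\Delta$ and $v^*=\theta H$. For uniform $\xi$, the rewards are again independent fair signs. Hence $\mathcal E_h\ge\min\{\zeta H/4,\Delta/2\}$.

If $\zeta H/4\le\Delta/2$, this gives $\mathcal E_h\ge\Gamma/4$. Otherwise,
$$\mathcal E_h\ge\max\Big\{\frac{\zeta H}{8h},\frac\Delta2\Big\}\ge\frac1{10}\Big(\frac{\zeta H}h+\Delta\Big)\ge\frac{\Gamma}{10}.\qquad∎$$

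### A.6 Proof of Proposition 5.4

Index the instances by $(v,y)\in\mathbb F_2^k\times\mathbb F_2$. At a fixed initial state, the behavior draws $a\in\mathbb F_2$ uniformly. The next state is $(x,c)$, where $x$ is uniform in $\mathbb F_2^k$ and $c=\langle v,x\rangle+a+y$. The second step pays the bit $c+\langle v,x\rangle=a+y$. All other rewards are zero, and later layers have one state each. One trajectory reveals $y$, and hence the optimal first action.

Only transitions from the first two layers are informative. Let $(v,y)$ be uniform. If the vectors $x$ in these transitions are linearly independent, the bits $\langle v,x\rangle$ are independent and uniform. The data are then independent of $y$.

Suppose $N\le H(k-2)/16$. The expected number of informative transitions is $2N/H$. By Markov's inequality, there are at most $k-3$ of them with probability at least $7/8$. That many uniform vectors are linearly dependent with probability at most $1/8$. The probability of guessing $y$ is thus at most $\frac12+\frac12\cdot\frac14=\frac58<\frac23$. ∎
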